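\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Stochastic Regression Descent-Ascent for Smooth Games:\\
Matching the Best Unknown Preconditioner\\ under Expected Co-coercivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent-ascent (SGDA) solves games whose operator is quasi-strongly monotone and co-coercive in expectation. Many games have these properties only after the operator is multiplied by a suitable matrix, which may be neither symmetric nor definite. We show that this matrix need not be known. A quasi-Newton method based on weighted regression attains the linear rate of optimally preconditioned SGDA after an additive delay. It converges globally, draws one sample per iteration, and uses no Jacobians, function values or line search. With variance reduction, it solves finite-sum games at the optimally preconditioned linear rate. We also determine the cost of not knowing the preconditioner. In dimension $d$, let $\kappa$, $\mu$ and $\sigma^2$ be the condition number, monotonicity constant and noise level after preconditioning. The minimax number of samples for squared error $\eps$ is of order $\kappa(d+\log(1/\eps))+d\sigma^2/(\mu^2\eps)$, up to a power of $\log d$ in the last term.
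\end{abstract}

\section{Introduction}

The equilibria of an unconstrained smooth game are zeros of the operator that stacks the players' gradients. This leads to the stochastic variational inequality problem
\begin{equation}\label{VI}
\text{find } x^*\in\R^d \quad\text{with}\quad \xi(x^*)=0,\qquad \xi(x)=\E_v[\xi_v(x)].
\end{equation}
The main example is a finite sum $\xi=\frac1n\sum_i\xi_i$ under arbitrary sampling, where $\xi_v=\frac1n\sum_i v_i\xi_i$ and $\E v_i=1$ \citep{gower}.

\citet{loizou} proved that SGDA, $x^{k+1}=x^k-\alpha\xi_{v^k}(x^k)$, converges linearly to a neighborhood of $x^*$ under \emph{quasi-strong monotonicity} and \emph{expected co-coercivity}:
\begin{equation}\label{old}
\langle\xi(x),x-x^*\rangle\ge\mu\|x-x^*\|^2,\qquad
\E\|\xi_v(x)-\xi_v(x^*)\|^2\le\ell\,\langle\xi(x),x-x^*\rangle .
\end{equation}
These conditions allow non-monotone operators and unbounded variance. However, they depend on how the game is written down. Rescaling one player's cost can destroy them, and they fail for bilinear games. The second method analyzed in that paper, stochastic consensus optimization (SCO) \citep{mescheder}, moves on average along $(\alpha I+\gamma J^\top)\xi$, where $J$ is the Jacobian. It is thus a preconditioned SGDA, with a preconditioner chosen by hand. Taken together, the two methods raise a question.

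\begin{quote}
\emph{Suppose that $P\xi$ satisfies \eqref{old} for some unknown matrix $P$. Can we converge as fast as if we knew $P$, using only samples of $\xi$?}
\end{quote}

For deterministic strongly convex minimization, \citet{kunstner} come within a factor $O(\sqrt d)$ of the best diagonal preconditioner, and \citet{gao} match the best preconditioner asymptotically. \citet{zhang} extend the latter approach to stochastic minimization. For equations, the globally convergent quasi-Newton method of \citet{jiang} requires a monotone Lipschitz operator, exact evaluations and a line search. These works measure progress through an objective or through monotonicity. We have neither, and $\|\xi\|^2$ can have spurious stationary points. To our knowledge, no earlier method has a global rate for the stochastic problem above.

\paragraph{Main Contributions.} Below, $\kappa=\ell/\mu$ is measured \emph{after} preconditioning.
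\begin{itemize}
\item We introduce stochastic regression descent-ascent (SRDA). It jumps to the zero of an affine least-squares model, and weights each sample so that its statistical leverage is a constant $h$. The leverage plays the role of the step-size.
\item SRDA satisfies the SGDA bound simultaneously for all preconditioners and Euclidean metrics with $\kappa\le1/(4h)$, after an additive delay (Theorem~\ref{thm:main}). A switching rule gives $O(1/k)$ convergence (Theorem~\ref{thm:switch}). Under interpolation, the last iterate gets arbitrarily close to the best contraction factor (Theorem~\ref{thm:last}).
\item For finite sums, variance-reduced SRDA has leading cost $(n+\kappa)\log(1/\eps)$ (Theorem~\ref{thm:vr}). This is the bound of \citet{bez}, with the given condition number replaced by the best preconditioned one.
\item We prove lower bounds for all randomized algorithms (Theorem~\ref{thm:lower}). An unknown preconditioner costs an \emph{additive} $\Theta(\kappa d)$ in the linear phase. In the noise-dominated phase it costs a \emph{multiplicative} $d$, up to logarithms.
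\end{itemize}

\section{Arbitrary Preconditioning: Reformulation of Problem~\eqref{VI}}

One notation covers several families of preconditioners. Arrange the $d$ coordinates as a block-diagonal matrix $x=\mathrm{diag}(X_1,\dots,X_p)$ with $X_j\in\R^{r_j\times m_j}$, and arrange $\xi_v(x)$ in the same way. Call this space $\cX$. Let $\cA$ be the set of block-diagonal matrices with blocks of size $r_j\times r_j$. It acts on $\cX$ by left multiplication. Put $r=\sum_j r_j$. Table~\ref{tab} lists the main cases. On a first reading, take $x$ to be a column vector, $\cA=\R^{d\times d}$ and $r=d$.

\begin{table}[h]
\centering
\caption{Families of preconditioners.}\label{tab}
\begin{tabular}{llll}
\toprule
Family $\cA$ & Blocks of $x$ & $r$ & Arithmetic per SRDA step\\
\midrule
All matrices & one column & $d$ & $O(d^2)$\\
One signed step-size per coordinate & $d$ scalars & $d$ & $O(d)$\\
One signed step-size per player & one row per player & $p$ & $O(d)$\\
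\bottomrule
\end{tabular}
\end{table}

A \emph{metric} is a symmetric positive definite $Q\in\cA$. For matrices with $r$ rows, write $\langle a,b\rangle_Q=\tr(a^\top Qb)$ and $\|a\|_Q^2=\langle a,a\rangle_Q$.

\section{Preconditioned Expected Co-coercivity and Connection to Other Assumptions}

\begin{assumption}\label{ass}
There are $P\in\cA$, a metric $Q$ and $\mu,\ell>0$ such that, for all $x$,
\[
\Delta(x):=\langle P\xi(x),x-x^*\rangle_Q\ge\mu\|x-x^*\|_Q^2,\qquad
\E\|P(\xi_v(x)-\xi_v(x^*))\|_Q^2\le\ell\,\Delta(x).
\]
Moreover $\sigma^2:=\E\|P\xi_v(x^*)\|_Q^2<\infty$. We write $\kappa=\ell/\mu$.
\end{assumption}

All operators are measurable, and no continuity is needed. The case $P=Q=I$ is \eqref{old}. If $P$ is known, one can run SGDA on $P\xi$ with step-size $h/\mu$, for $h\le1/(2\kappa)$. Theorem~4.1 of \citet{loizou}, applied in the metric $Q$, then gives
\begin{equation}\label{bench}
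\E\|x^k-x^*\|_Q^2\le(1-h)^k\|x^0-x^*\|_Q^2+2h\sigma^2/\mu^2 .
\end{equation}
This is our benchmark.

When the samples are Lipschitz in mean square, the second inequality in Assumption~\ref{ass} follows from the first. The per-player family therefore covers such games whenever they are strongly monotone after weighting the players, as in \citet{rosen}, with unknown weights. The full family covers much more.

\begin{proposition}\label{prop}
Let $\cA=\R^{d\times d}$.
\begin{enumerate}
\item[(i)] Let $\xi_v(x)=J_vx+c_v$ have finite second moments, with $J=\E J_v$ invertible. Then Assumption~\ref{ass} holds with
$\kappa=\|\E[(J^{-1}J_v)^\top J^{-1}J_v]\|_\op\le\|\E[J_v^\top J_v]\|_\op/\sigma_{\min}^2(J)$.
\item[(ii)] Let player $j\in\mathbb Z/3\mathbb Z$ have cost $\frac12x_j^2+x_jx_{j+1}(2+\cos x_{j+1})$, with exact gradients. Then Assumption~\ref{ass} holds with $\kappa=64$ at the unique Nash equilibrium $x^*=0$. Yet $x^*$ is unstable for gradient descent-ascent with any $\alpha>0$, and consensus optimization has spurious fixed points for all $\alpha\ge0$ and $\gamma>0$.
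\end{enumerate}
\end{proposition}

Part (i) includes every nondegenerate quadratic game, bilinear or general-sum. For uniform single-element sampling, its bound is at most the Hamiltonian condition number that \citet[App.~C]{loizou} use for SCO. For the full batch, $\kappa=1$.

\section{Stochastic Regression Descent-Ascent}

\subsection{The Method and its Special Cases}

SRDA keeps an affine model $y\mapsto B_k(y-x^k)$ of $\xi$, fitted to past samples by regularized weighted least squares. It always samples at the zero $x^k$ of this model. In Algorithm~\ref{alg}, $W_k$ is the total weight, $z^k$ is the weighted mean of the iterates, and $S_k$ is their scatter matrix.

\begin{algorithm}[h]
\caption{Stochastic Regression Descent-Ascent (SRDA)}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $h\in(0,1)$, $x^0\in\cX$, symmetric positive definite $S_0\in\cA$, invertible $B_0\in\cA$.
\STATE Set $z^0=x^0$, $W_0=1$, and $h_k=h(1-2^{-k-1}\zeta_k)$ with independent $\zeta_k$ uniform on $[0,1]$.
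\FOR{$k=0,1,2,\dots$}
\STATE $u=x^k-z^k$, \quad $t_k=W_k\|u^\top S_k^{-1}u\|_\op$, \quad $\lambda_k=h_k/(1+(1-h_k)t_k)$
\STATE Draw a fresh sample $v^k$ and set $g^k=\xi_{v^k}(x^k)$
\STATE $W_{k+1}=W_k/(1-\lambda_k)$, \quad $z^{k+1}=z^k+\lambda_ku$, \quad $S_{k+1}=S_k+\lambda_kW_k\,uu^\top$
\STATE $B_{k+1}=B_k+\lambda_kW_k\,g^ku^\top S_{k+1}^{-1}$
\STATE $x^{k+1}=x^k-B_{k+1}^{-1}g^kH_k$, \ where $H_k=\lambda_kI+\lambda_k(1-\lambda_k)W_k\,u^\top S_{k+1}^{-1}u$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The perturbation $\zeta_k$ only prevents $B_{k+1}$ from being exactly singular. For the full family, $H_k$ is the scalar $h_k$, so
\[
x^{k+1}=x^k-h_kB_{k+1}^{-1}\xi_{v^k}(x^k).
\]
This is SGDA with a learned preconditioner, and both inverses can be maintained by rank-one updates. For the other two families in Table~\ref{tab}, $B_k$ and $S_k$ are diagonal, and $g^kH_k$ can be computed without forming $H_k$.

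\subsection{Convergence Analysis}

The initialization enters through two numbers. Let $R$ be any number with
\begin{equation}\label{R}
R^2\ge R_0^2:=3\|x^0-x^*\|_Q^2+\tr(QS_0)+2\|(I-PB_0/\mu)S_0^{1/2}\|_Q^2,
\quad\text{and let}\quad \chi=\frac{R^2}{r\det(QS_0)^{1/r}}\ge1 .
\end{equation}
If $\|x^0-x^*\|\le D$, the \emph{default initialization} is $S_0=(D^2/r)I$ and $B_0=\beta I$, with $0<\beta\le\mu/\|Q^{1/2}PQ^{-1/2}\|_\op$. It allows
\[
R^2=12\lambda_{\max}(Q)D^2,\qquad \chi\le12\,\lambda_{\max}(Q)/\lambda_{\min}(Q).
\]
There is no penalty for taking $\beta$ very small, and the conditioning of $P$ plays no role.

\begin{theorem}[Constant Step-size]\label{thm:main}
Let Assumption~\ref{ass} hold and let $h\le1/(4\kappa)$. For $\theta\in(0,1)$, let $\tau$ be the first $k$ with $W_k\ge1/\theta$. Then
\[
\E\|z^\tau-x^*\|_Q^2\le K:=\theta R^2+\frac{6h\sigma^2}{\mu^2},\qquad
\E\tau\le\frac1h\Big(\log\frac2\theta+r\log\frac{\chi K}{\theta R^2}\Big).
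\]
\end{theorem}

To compare with \eqref{bench}, take $\theta=e^{-hk}$. Until the noise term dominates, SRDA reaches error $e^{-hk}R^2+6h\sigma^2/\mu^2$ within $k+r\log(4\chi)/h$ expected steps. The size of the family affects only this delay. For per-player step-sizes, the delay does not depend on $d$. Neither the method nor its stopping rule uses $P$ or $Q$, so one run satisfies the theorem for all admissible pairs.

The proof has two parts. A least-squares identity bounds $W_k\|z^k-x^*\|_Q^2+\tr(QS_k)$ whenever a good $P$ exists. Constant leverage forces $W_k\det S_k$ to grow like $(1-h)^{-k}$. The first fact limits $\det S_k$, so the growth must go into $W_k$, which drives $z^k$ toward $x^*$. The matrices $B_k$ need not approximate any Jacobian.

The next theorem shows that even the constant in the linear rate can be matched.

\begin{theorem}[Last Iterate under Interpolation]\label{thm:last}
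Suppose that some $P\in\cA$, metric $Q$ and $\rho\in(0,1]$ satisfy
\[
\E\|x-P\xi_v(x)-x^*\|_Q^2\le(1-\rho)\|x-x^*\|_Q^2\qquad\text{for all }x .
\]
Then for every $h<\rho$ and every initialization, $\|x^k-x^*\|^2=o((1-h)^k)$ almost surely. Under Assumption~\ref{ass} with $\sigma=0$, and in particular for exact evaluations, this holds for every $h<1/\kappa$.
\end{theorem}

For $\sigma>0$, we reach the exact solution by switching to decreasing step-sizes.

\begin{theorem}[Switching Rule]\label{thm:switch}
After the run in Theorem~\ref{thm:main}, perform restarts $j=0,\dots,J-1$. Restart $j$ begins at the previous output $z^\tau$, with $(h,S_0,\theta)$ replaced by $(2^{-j}h,\,2^{-j}\theta S_0,\,1/12)$. The final output $\hat x$ and the total number $N$ of samples satisfy
\[
\E\|\hat x-x^*\|_Q^2\le\frac{4K}{2^J},\qquad
\E N\le\frac1h\Big(\log\frac1\theta+2^Jr\log\frac{576\chi K}{\theta R^2}\Big).
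\]
For $\eps\le R^2$, suitable $h,\theta,J$, depending only on $\kappa,\sigma/\mu,R,\eps$, give error at most $\eps$ with
\begin{equation}\label{complexity}
\E N=O\Big(\kappa\log\frac{2R^2}{\eps}+\Big(\kappa+\frac{\sigma^2}{\mu^2\eps}\Big)\,r\log(2\chi)\Big).
\end{equation}
\end{theorem}

For finite sums, the noise term can be removed. We use the loopless SVRG estimator \citep{kovalev,bez}, with a refresh probability tied to the regression weights. Set $y^0=x^0$ and run Algorithm~\ref{alg} with
\begin{equation}\label{vr}
g^k=\xi_{v^k}(x^k)-\xi_{v^k}(y^k)+\xi(y^k),\qquad
y^{k+1}=\begin{cases}x^k&\text{with probability }2\lambda_k,\\ y^k&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}[Finite Sums]\label{thm:vr}
Let Assumption~\ref{ass} hold, let $h\le1/(12\kappa)$, and let $R^2\ge R_0^2+\kappa\|x^0-x^*\|_Q^2/3$. With \eqref{vr}, and with $\tau$ as in Theorem~\ref{thm:main},
\[
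\E\|z^\tau-x^*\|_Q^2\le\theta R^2,\qquad \E\tau\le\frac1h\Big(\log\frac2\theta+r\log\chi\Big).
\]
The expected number of evaluations of the full operator is at most $1+2\log(2/\theta)$. If the method is not stopped, then $\|x^k-x^*\|^2=o((1-h)^k)$ almost surely.
\end{theorem}

With minibatches of size $b$ and $h=1/(12\kappa)$, error $\eps<R^2$ thus costs
$O\big((n+b\kappa)\log(2R^2/\eps)+b\kappa r\log\chi\big)$
component evaluations in expectation. The delay is not multiplied by $n$.

\section{The Price of an Unknown Preconditioner}

Consider all problems with $\|x^*\|\le1$ that satisfy Assumption~\ref{ass} with $\cA=\R^{d\times d}$, $Q=I$, $\ell/\mu\le\kappa$, $\sigma/\mu\le\nu$ and $\|P\|_\op\le\kappa\mu$. The last constraint only serves to choose $\beta$, and any larger known bound gives the same theorem. A randomized algorithm queries points $x$ adaptively and observes $\xi_v(x)$, with a fresh $v$ each time. Let $N^*$ be the least worst-case expected number of queries that guarantees $\E\|\hat x-x^*\|^2\le\eps$ on this class.

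\begin{theorem}[Minimax Complexity]\label{thm:lower}
There are absolute constants $C,c,d_0$ such that, for $d\ge d_0$, $\kappa\ge(\log d)^c$, $\nu\ge0$ and $0<\eps\le1/4$,
\[
\frac1C\Big(\kappa\log\frac1\eps+\kappa d+\frac{d}{(\log d)^c}\,\frac{\nu^2}{\eps}\Big)
\le N^*\le
C\Big(\kappa\log\frac1\eps+\kappa d+d\,\frac{\nu^2}{\eps}\Big).
\]
For $\nu=0$, $N^*=\Theta(\kappa(d+\log(1/\eps)))$ for all $d\ge1$ and $\kappa\ge2$.
\end{theorem}

When $P$ is known, \eqref{bench} has no dependence on $d$. Both occurrences of $d$ are therefore caused by not knowing $P$.

The noise term is the delicate one. Queries far from $x^*$ are almost noiseless, so an algorithm could try to learn $P$ there. Our hard instance equals the identity far from $x^*$, which forces $P$ to have a positive definite symmetric part. We use a Cauchy--Toeplitz matrix to fit a long chain of hidden directions within this constraint. The noise in this instance is additive and Gaussian.

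\section{Conclusion and Future Directions of Research}

For the guarantees of expected co-coercivity, it is enough that a good preconditioner exists. Regression with constant leverage recovers its linear rate, and the remaining overhead is nearly the least possible.

Several limitations remain. The method needs an upper bound on $\kappa$. With persistent noise, the guarantee concerns the weighted mean at a stopping time, and individual iterates may be far from $x^*$. The lower bounds treat only the full family, leave a polylogarithmic gap, and partly use discontinuous operators. We assume exact arithmetic and report no experiments. Constrained problems and the case $\mu=0$ are natural next steps.

{\small
\begin{thebibliography}{99}
\bibitem[Anagnostides et~al.(2025)]{anag} I.~Anagnostides, G.~Farina, T.~Sandholm, and B.~H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432, 2025.
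\bibitem[Beznosikov et~al.(2023)]{bez} A.~Beznosikov, E.~Gorbunov, H.~Berard, and N.~Loizou. Stochastic gradient descent-ascent: Unified theory and new efficient methods. In \emph{AISTATS}, 2023.
\bibitem[Bierlaire and Crittin(2006)]{bier} M.~Bierlaire and F.~Crittin. Solving noisy, large-scale fixed-point problems and systems of nonlinear equations. \emph{Transportation Science}, 40, 2006.
\bibitem[Broyden(1965)]{broyden} C.~G. Broyden. A class of methods for solving nonlinear simultaneous equations. \emph{Math. Comp.}, 19, 1965.
\bibitem[Carmon et~al.(2020)]{carmon} Y.~Carmon, J.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem[Cesa-Bianchi et~al.(2005)]{cesa} N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile. A second-order perceptron algorithm. \emph{SIAM J. Comput.}, 34, 2005.
\bibitem[Frangella et~al.(2023)]{fran} Z.~Frangella, P.~Rathore, S.~Zhao, and M.~Udell. PROMISE: Preconditioned stochastic optimization methods by incorporating scalable curvature estimates. arXiv:2309.02014, 2023.
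\bibitem[Gao et~al.(2024)]{gao} W.~Gao, Y.-C. Chu, Y.~Ye, and M.~Udell. Gradient methods with online scaling. arXiv:2411.01803, 2024.
\bibitem[Goodwin and Sin(1984)]{goodwin} G.~C. Goodwin and K.~S. Sin. \emph{Adaptive Filtering, Prediction and Control}. Prentice-Hall, 1984.
\bibitem[Gordon et~al.(2008)]{gordon} G.~Gordon, A.~Greenwald, and C.~Marks. No-regret learning in convex games. In \emph{ICML}, 2008.
\bibitem[Gower et~al.(2019)]{gower} R.~M. Gower, N.~Loizou, X.~Qian, A.~Sailanbayev, E.~Shulgin, and P.~Richt\'arik. SGD: General analysis and improved rates. In \emph{ICML}, 2019.
\bibitem[Jiang and Mokhtari(2024)]{jiang} R.~Jiang and A.~Mokhtari. Online learning guided quasi-Newton methods with global non-asymptotic convergence. arXiv:2410.02626, 2024.
\bibitem[Kovalev et~al.(2020)]{kovalev} D.~Kovalev, S.~Horv\'ath, and P.~Richt\'arik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. In \emph{ALT}, 2020.
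\bibitem[Kunstner et~al.(2023)]{kunstner} F.~Kunstner, V.~S. Portella, M.~Schmidt, and N.~Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. In \emph{NeurIPS}, 2023.
\bibitem[Lai and Robbins(1982)]{lai} T.~L. Lai and H.~Robbins. Iterated least squares in multiperiod control. \emph{Adv. Appl. Math.}, 3, 1982.
\bibitem[Loizou et~al.(2021)]{loizou} N.~Loizou, H.~Berard, G.~Gidel, I.~Mitliagkas, and S.~Lacoste-Julien. Stochastic gradient descent-ascent and consensus optimization for smooth games: Convergence analysis under expected co-coercivity. In \emph{NeurIPS}, 2021. arXiv:2107.00052.
\bibitem[Mescheder et~al.(2017)]{mescheder} L.~Mescheder, S.~Nowozin, and A.~Geiger. The numerics of GANs. In \emph{NeurIPS}, 2017.
\bibitem[Nachtigal et~al.(1992)]{nrt} N.~Nachtigal, S.~Reddy, and L.~N. Trefethen. How fast are nonsymmetric matrix iterations? \emph{SIAM J. Matrix Anal. Appl.}, 13, 1992.
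\bibitem[Rosen(1965)]{rosen} J.~B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. \emph{Econometrica}, 33, 1965.
\bibitem[Ruppert(1985)]{ruppert} D.~Ruppert. A Newton--Raphson version of the multivariate Robbins--Monro procedure. \emph{Ann. Statist.}, 13, 1985.
\bibitem[Shor(1985)]{shor} N.~Z. Shor. \emph{Minimization Methods for Non-Differentiable Functions}. Springer, 1985.
\bibitem[Tyrtyshnikov(1992)]{tyr} E.~E. Tyrtyshnikov. Singular values of Cauchy--Toeplitz matrices. \emph{Linear Algebra Appl.}, 161, 1992.
\bibitem[Woodworth and Srebro(2016)]{wood} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016.
\bibitem[Zhang et~al.(2026)]{zhang} W.~Zhang, W.~Gao, Y.~Ye, and M.~Udell. Stochastic gradient methods with online scaling. arXiv:2609.11751, 2026.
\end{thebibliography}}

\appendix
\part*{Supplementary Material}

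Section~\ref{appA} verifies the examples. Sections~\ref{appB} and~\ref{appC} prove the upper and lower bounds. Section~\ref{appD} discusses the origins of the techniques.

\section{Proof of Proposition~\ref{prop}}\label{appA}

(i) Take $P=J^{-1}$ and $Q=I$. Then $\Delta(x)=\|x-x^*\|^2$ and $P(\xi_v(x)-\xi_v(x^*))=J^{-1}J_v(x-x^*)$, which gives the claim.

(ii) Here $\xi_j(x)=x_j+\phi(x_{j+1})$ with $\phi(t)=t(2+\cos t)$. Let $Q=I$, and let $P$ be the permutation with $(P\xi)_{j+1}=\xi_j$. Since $\sum_jx_jx_{j+1}\ge-\|x\|^2/2$ and $t\phi(t)\ge t^2$, we have $\Delta(x)\ge\|x\|^2/2$. Also $\|\xi(x)\|^2\le16\|x\|^2\le32\Delta(x)$. Each cost is strongly convex in its player's action, so the unique zero of $\xi$ is the unique equilibrium.

The Jacobian at $0$ has eigenvalues $1+3e^{\pm2\pi i/3}$, with real part $-1/2$. This proves instability. At $x=t\mathbf 1$, the consensus direction is $\psi(t)(\alpha+\gamma\psi'(t))\mathbf 1$, where $\psi(t)=t+\phi(t)$. The function $\psi'(t)=3+\cos t-t\sin t$ takes every real value on $t>0$, so this direction vanishes at some $t>0$. \qed

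\section{Proofs of Main Convergence Results}\label{appB}

In this section we drop the subscript $Q$. Write $e^k=x^k-x^*$ and $w_k=W_{k+1}-W_k$, so that
\begin{equation}\label{w}
w_k=\lambda_kW_{k+1},\qquad \lambda_kW_k=(1-\lambda_k)w_k .
\end{equation}
Let $\E_k$ denote expectation conditional on all the $h_j$ and on the history before $v^k$ is drawn. The numbers $\lambda_k$ and $w_k$ are known under this conditioning. Within one step we omit the index $k$ and write $+$ for $k+1$.

\subsection{Three Lemmas}

These lemmas apply to both choices of $g^k$.

\begin{lemma}\label{lem:lev}
Almost surely, for all $k$, $B_k$ is invertible, $H_k\preceq h_kI$, and
\[
W_k\det S_k\ge\det S_0\prod_{j<k}(1-h_j)^{-1}.
\]
\end{lemma}

\begin{proof}
Fix the first $k$ steps and $g^k$, which are independent of $h_k$. Then $\det B_+$ is a rational function of $\lambda$ that equals $\det B\ne0$ at $\lambda=0$. It has finitely many zeros. Since $\lambda$ is strictly increasing in $h_k$, and $h_k$ has a density, $B_+$ is almost surely invertible.

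Let $T=Wu^\top S^{-1}u\succeq0$, so that $t=\|T\|_\op$. The choice of $\lambda$ means that $(1-\lambda)/(1+\lambda t)=1-h_k$. The Woodbury formula gives $Wu^\top S_+^{-1}u=T(I+\lambda T)^{-1}$. Hence
\[
H=I-(1-\lambda)(I+\lambda T)^{-1}\preceq h_kI,\qquad
\frac{W_+\det S_+}{W\det S}=\frac{\det(I+\lambda T)}{1-\lambda}\ge\frac1{1-h_k}.\qedhere
\]
\end{proof}

For affine maps $f,f':\cX\to\cX$ with linear parts $A,A'\in\cA$, define the inner product
\[
[f,f']_k=W_k\langle f(z^k),f'(z^k)\rangle+\tr(QAS_kA'^\top),\qquad [f]_k^2=[f,f]_k .
\]
Let $m_k(y)=B_k(y-x^k)$ and $\iota(y)=y-x^*$. For any $P\in\cA$, define
\begin{equation}\label{V}
\Phi_k=[Pm_k-\iota]_k^2\ge0,\qquad V_k=[\iota]_k^2=W_k\|z^k-x^*\|^2+\tr(QS_k).
\end{equation}

\begin{lemma}\label{lem:pot}
We have $V_{k+1}=V_k+w_k\|e^k\|^2$ and
\[
\Phi_{k+1}\le\Phi_k+w_k\big(\|e^k\|^2-2\langle Pg^k,e^k\rangle+h\|Pg^k\|^2\big).
\]
\end{lemma}

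\begin{proof}
Let $f$ have linear part $A$. Then $f(z^+)=f(z)+\lambda Au$ and $f(x)=f(z)+Au$. Expanding the square and using \eqref{w},
\begin{equation}\label{welford}
[f]_+^2=W_+\|f(z)+\lambda Au\|^2+\tr(QASA^\top)+\lambda W\|Au\|^2=[f]^2+w\|f(x)\|^2 .
\end{equation}
Taking $f=\iota$ gives the first claim.

Let $\delta(y)=\lambda g+\lambda Wgu^\top S_+^{-1}(y-z^+)$. Since $x-z^+=(1-\lambda)u$, we have $\delta(x)=gH$. Both $m+\delta$ and $m_+$ have linear part $B_+$ and value $gH$ at $x$, so they are equal. Moreover, for every $f$,
\begin{equation}\label{normal}
[P\delta,f]_+=w\langle Pg,f(z^+)\rangle+(1-\lambda)w\langle Pg,Au\rangle=w\langle Pg,f(x)\rangle .
\end{equation}
Now take $f=Pm-\iota$. Because $m(x)=0$, we have $f(x)=-e$. By \eqref{welford} and \eqref{normal},
\[
\Phi_+=[f]_+^2+2[P\delta,f]_++[P\delta]_+^2=\Phi+w\|e\|^2-2w\langle Pg,e\rangle+w\langle Pg,PgH\rangle .
\]
Finally, $H\preceq hI$ gives $\langle Pg,PgH\rangle\le h\|Pg\|^2$.
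\end{proof}

\begin{lemma}\label{lem:clock}
(a) For all $k$, $h(k-1)\le\log W_k+r\log(\chi V_k/R^2)$.
(b) On the event $V_\infty:=\sup_kV_k<\infty$, we have $\|e^k\|^2=o((1-h)^k)$.
\end{lemma}

\begin{proof}
The eigenvalues of $QS_k$ are positive, so the AM--GM inequality gives $\det(QS_k)\le(V_k/r)^r$. By definition, $\det(QS_0)=(R^2/(r\chi))^r$. Also $\sum_j(h-h_j)\le h$. Part (a) now follows from Lemma~\ref{lem:lev} and $-\log(1-h_j)\ge h_j$.

For (b), $\det S_k$ is bounded and $\prod_{j<k}(1-h_j)=O((1-h)^k)$. Hence $1/W_k=O((1-h)^k)$, and it remains to show that $a_k:=W_k\|e^k\|^2\to0$. Since $S_k\succeq S_0$, there is a constant $C$ with
\[
t_k\le CW_k\|x^k-z^k\|^2\le2C(a_k+V_\infty).
\]
Also $w_k\ge\lambda_kW_k\ge hW_k/(2(1+t_k))$. Therefore
\[
V_{k+1}-V_k=w_k\|e^k\|^2\ge\frac h2\cdot\frac{a_k}{1+2C(a_k+V_\infty)} .
\]
The left side tends to zero, so $a_k\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

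Replace $P$ by $P/\mu$. Then $\mu=1$, $\ell=\kappa$, and $\sigma$ stands for the former $\sigma/\mu$. Jensen's inequality gives $\|P\xi(x)\|^2\le\kappa\Delta(x)$. By Cauchy--Schwarz,
\begin{equation}\label{sandwich}
\|x-x^*\|^2\le\Delta(x)\le\kappa\|x-x^*\|^2 .
\end{equation}
In particular $\kappa\ge1$ and $h\le1/4$. As in \citet[Lemma~3.4]{loizou}, adding and subtracting $P\xi_v(x^*)$ gives $\E_k\|Pg^k\|^2\le2\kappa\Delta(x^k)+2\sigma^2$.

Let $Y_k=2\Phi_k+V_k$, so that $Y_0=R_0^2\le R^2$. By Lemma~\ref{lem:pot},
\[
\E_kY_{k+1}\le Y_k+w_k\big(3\|e^k\|^2-(4-4h\kappa)\Delta(x^k)+4h\sigma^2\big)\le Y_k+4h\sigma^2w_k .
\]
Since $\lambda_k\le1/4$, we have $W_k\le4/(3\theta)$ for $k\le\tau$. For each integer $N$, summing up to $\tau\wedge N$ gives
\begin{equation}\label{stopped}
\E V_{\tau\wedge N}\le\E Y_{\tau\wedge N}\le R^2+\frac{16h\sigma^2}{3\theta}\le\frac K\theta .
\end{equation}
Apply Lemma~\ref{lem:clock}(a) at $\tau\wedge N$, and then Jensen's inequality:
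\[
h\,\E[\tau\wedge N]\le h+\log\frac4{3\theta}+r\log\frac{\chi K}{\theta R^2}.
\]
Since $h+\log(4/3)<\log2$, letting $N\to\infty$ proves the bound on $\E\tau$. In particular, $\tau$ is almost surely finite. By \eqref{V}, $\|z^\tau-x^*\|^2\le\theta V_\tau$. Monotone convergence in \eqref{stopped} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:last}}

Apply Lemma~\ref{lem:pot} with $P/h$ in place of $P$:
\[
\E_k\Phi_{k+1}\le\Phi_k+\frac{w_k}h\big(\E_k\|e^k-Pg^k\|^2-(1-h)\|e^k\|^2\big)\le\Phi_k-\frac{\rho-h}h\,w_k\|e^k\|^2 .
\]
Thus $\E V_\infty\le V_0+h\Phi_0/(\rho-h)<\infty$, and Lemma~\ref{lem:clock}(b) applies. Under Assumption~\ref{ass} with $\sigma=0$,
\[
\E\|x-x^*-P\xi_v(x)/\ell\|^2\le\|x-x^*\|^2-\Delta(x)/\ell\le(1-1/\kappa)\|x-x^*\|^2,
\]
which gives the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:switch}}

Let $\hat x_j$ be the starting point of restart $j$. We show by induction that $\E\|\hat x_j-x^*\|^2\le4K2^{-j}$. The case $j=0$ is Theorem~\ref{thm:main}.

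Conditionally on $\hat x_j$, Theorem~\ref{thm:main} applies to restart $j$ with
\[
R_j^2=3\|\hat x_j-x^*\|^2+2^{-j}\theta R^2,\qquad
K_j=\frac{R_j^2}{12}+2^{-j}\frac{6h\sigma^2}{\mu^2},\qquad
\frac{\chi_j}{R_j^2}=\frac{2^j\chi}{\theta R^2}.
\]
The induction hypothesis gives $\E K_j\le2K2^{-j}$, which closes the induction.

Put $\Gamma=r\log(576\chi K/(\theta R^2))$. By Jensen's inequality, restart $j$ has expected length at most
\[
\frac{2^j}h\Big(\log24+r\log\frac{24\chi K}{\theta R^2}\Big)\le\frac{2^j\Gamma}h .
\]
The first run has expected length at most $(\log(1/\theta)+\Gamma)/h$. Summing proves the bound on $\E N$.

For \eqref{complexity}, choose
\[
h=\min\Big\{\frac1{4\kappa},\frac{\mu^2R^2}{12\sigma^2}\Big\},\qquad
\theta R^2=\max\Big\{\frac\eps2,\frac{6h\sigma^2}{\mu^2}\Big\},\qquad
J=\Big\lceil\log_2\frac{8\theta R^2}\eps\Big\rceil .
\]
Then $\theta\le1/2$ and $K\le2\theta R^2$. So the error is at most $\eps$, and $\Gamma=O(r\log(2\chi))$. Also $2^J/h=O(\kappa+\sigma^2/(\mu^2\eps))$. If $h=1/(4\kappa)$, then $\log(1/\theta)/h\le4\kappa\log(2R^2/\eps)$. Otherwise $\theta=1/2$, and this term is at most $2^J\Gamma/h$. \qed

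\subsection{Proof of Theorem~\ref{thm:vr}}

Normalize $\mu=1$ as before, and write
\[
g^k=[\xi_{v^k}(x^k)-\xi_{v^k}(x^*)]-[\xi_{v^k}(y^k)-\xi_{v^k}(x^*)-\xi(y^k)].
\]
The second bracket is $\xi_{v^k}(y^k)-\xi_{v^k}(x^*)$ minus its mean. Hence $\E_kg^k=\xi(x^k)$ and $\E_k\|Pg^k\|^2\le2\kappa\Delta(x^k)+2\kappa\Delta(y^k)$. The refresh rule and \eqref{w} give
\[
\E_k[W_{k+1}\Delta(y^{k+1})]=W_k\Delta(y^k)+w_k\big(2\Delta(x^k)-\Delta(y^k)\big).
\]
Let $Y_k=2\Phi_k+V_k+4h\kappa W_k\Delta(y^k)$. In its increment the terms in $\Delta(y^k)$ cancel, and Lemma~\ref{lem:pot} gives
\[
\E_kY_{k+1}\le Y_k+w_k\big(3\|e^k\|^2-(4-12h\kappa)\Delta(x^k)\big)\le Y_k .
\]
By \eqref{sandwich}, $Y_0\le R^2$, so $\E V_\infty\le R^2$. Thus \eqref{stopped} holds with $K=\theta R^2$, and the bounds on $z^\tau$ and $\tau$ follow as in Theorem~\ref{thm:main}. Lemma~\ref{lem:clock}(b) gives the last-iterate claim. The expected number of refreshes is
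$\E\sum_{k<\tau}2\lambda_k\le2\,\E\log W_\tau\le2\log(2/\theta)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{appC}

The upper bound is \eqref{complexity} with the default initialization $x^0=0$, $D=1$, $\beta=1/\kappa$, for which $R^2=\chi=12$. We prove each of the three lower bounds on its own random instance. Norms in this section are Euclidean.

\subsection{The Term $\kappa d$}\label{sec:kd}

Let $x^*$ be uniform on the unit sphere, and let $U$ be an independent Haar orthogonal matrix. Set $\xi_v(x)=vU(x-x^*)$, where $v=\kappa$ with probability $1/\kappa$ and $v=0$ otherwise. This instance belongs to the class, with $P=U^\top$, $\mu=1$, $\ell=\kappa$ and $\sigma=0$. Suppose that $m$ of the $N$ queries have $v\ne0$, and call them $x_1,\dots,x_m$. Then $\E m=\E N/\kappa$.

Given $x^*$ and the earlier answers, $U$ is uniform among the orthogonal maps consistent with those answers. So the conditional law of $U(x_i-x^*)$ depends on $x^*$ only through the Gram matrix of $(x_j-x^*)_{j\le i}$. Since $\|x^*\|=1$, this matrix is determined by the queries and the numbers $\langle x_j,x^*\rangle$. The oracle can therefore be simulated with $m$ adaptive linear measurements of $x^*$.

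After Gram--Schmidt, and discarding redundant measurements, we may assume that these are $c_i=\langle q_i,x^*\rangle$ with orthonormal $q_i$. Given $c_1,\dots,c_i$, the remaining component of $x^*$ is uniform on a centered sphere of squared radius $1-\sum_{j\le i}c_j^2$ in the orthogonal complement. Thus $\E[c_i^2\mid\text{past}]\le2/d$ for $i\le d/2$, and
\[
\E\|\hat x-x^*\|^2\ge1-\E\sum_{i\le m}c_i^2\ge1-\frac{2\,\E m}d-\Pr(m>d/2)\ge1-\frac{4\,\E m}d .
\]
Error at most $1/4$ requires $\E N\ge3\kappa d/16$.

\subsection{The Term $\kappa\log(1/\eps)$}

This is a standard bisection argument, and it holds even when $P$ is known. Let $x^*=(a,0,\dots,0)$, with $a$ uniform on $[-1,1]$. Let $\xi(x)=(\phi(x_1-a),x_2,\dots,x_d)$, where $\phi(t)=\mathrm{sign}(t)2^{\lceil\log_2|t|\rceil}$ and $\phi(0)=0$. Put $\xi_v=v\xi$, where $v=\kappa/2$ with probability $2/\kappa$ and $v=0$ otherwise. Then $P=I$, $\mu=1$, $\ell=\kappa$ and $\sigma=0$ are admissible. The number $m$ of queries with $v\neq0$ satisfies $\E m=2\E N/\kappa$.

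The posterior of $a$ is always uniform on an interval $\mathcal I$. A query with $v\ne0$ cuts $\mathcal I$ along the dyadic shells around $x_1$. On either side of $x_1$, the $i$th piece from the outside has probability at most $2^{2-i}$. The entropy of the answer, which equals the expected decrease of $\log|\mathcal I|$, is therefore at most an absolute constant $C$. By Jensen's inequality, the final error is at least $\E|\mathcal I|^2/12\ge e^{-2C\E m}/3$. Hence $\E N=\Omega(\kappa\log(1/\eps))$ for $\eps\le1/4$.

\subsection{The Noise Term}

\begin{lemma}\label{lem:cauchy}
The matrix $C_k=\big(1/(i-j+\frac12)\big)_{0\le i,j\le k}$ satisfies $\|C_k^{-1}\|_\op=O(\log(k+2))$.
\end{lemma}

\begin{proof}
Put $y_i=i+\frac12$, $q(y)=\prod_{j=0}^k(y-j)$ and $\omega(y)=\prod_{i=0}^k(y-y_i)$. Lagrange interpolation of $q(y)\sum_jc_j/(y-j)$ at the nodes $y_i$ gives the Cauchy inversion formula
\[
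(C_k^{-1})_{ji}=\frac{q(y_i)}{\omega'(y_i)}\cdot\frac{\omega(j)}{q'(j)}\cdot\frac1{j-y_i}.
\]
Let $\pi_n^\pm=\prod_{l=1}^n(1\pm\frac1{2l})=O((n+1)^{\pm1/2})$. The first two factors have absolute values $\frac12\pi_i^+\pi_{k-i}^-$ and $\frac12\pi_{k-j}^+\pi_j^-$. Therefore
\[
|(C_k^{-1})_{ji}|\le\frac{O(1)}{1+|i-j|}\sqrt{\frac{(i+1)(k-j+1)}{(j+1)(k-i+1)}} .
\]
For $i\le j$, the square root is at most $1$. For $i>j$, put $s=i-j$, $a=j+1$ and $b=k-i+1$. The square root is then $\sqrt{(1+s/a)(1+s/b)}$, so the entry is
\[
O\big(s^{-1}+(sa)^{-1/2}+(sb)^{-1/2}+(ab)^{-1/2}\big).
\]
The matrix with entries $1/(1+|i-j|)$ has row and column sums $O(\log(k+2))$. Each of the other three matrices has Frobenius norm $O(\log(k+2))$, because any two of $s,a,b$ determine $(i,j)$.
\end{proof}

\paragraph{The preconditioner.}
Let $\Lambda=C_0\log d$ for a large absolute constant $C_0$, and set
\[
\delta=\frac1{2\Lambda},\qquad \gamma=\frac\delta{4\Lambda},\qquad \varrho=\frac{2\Lambda}\delta,\qquad
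T+1=\Big\lfloor\frac{d\gamma^2}{20\varrho^2\log d}\Big\rfloor,\qquad \eta=\frac\gamma{\sqrt{T+1}} .
\]
For large $d$, we have $2\le T+1\le d/2$. Let $u_0,\dots,u_T$ be a uniformly random orthonormal system. Put $x^*=u_0$, and also write $u_{T+1}=u_0$. Let $x_l=\langle x,u_l\rangle$, and let $\Pi_k$ be the orthogonal projection onto $\mathrm{span}(u_1,\dots,u_k)$. Define
\[
M=\delta I+\sum_{i,j=0}^T\frac{u_iu_j^\top}{j-i+\frac12},\qquad P=M^\top .
\]
This matrix has three properties.
\begin{enumerate}
\item[(M1)] $\|M\|_\op\le\Lambda$. Indeed, the coefficient matrix has absolute row and column sums $O(\log d)$.
\item[(M2)] $\langle Mx,x\rangle\ge\delta\|x\|^2$. The symmetric part of the coefficient matrix has entries $2/(1-4(i-j)^2)$. It is diagonally dominant, since $\sum_{n\ge1}1/(4n^2-1)=1/2$.
\item[(M3)] $\|\Pi_{k+1}M(\Pi_kx-u_0)\|\ge\delta$ for all $x$ and $0\le k<T$. Rows $1,\dots,k+1$ and columns $0,\dots,k$ of the coefficient matrix form $-C_k$. By Lemma~\ref{lem:cauchy}, the corresponding block of $M$ has least singular value at least $1/\Lambda-\delta=\delta$. Finally, $\|\Pi_kx-u_0\|\ge1$.
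\end{enumerate}

\paragraph{The operator.}
For $k<T$, let $f_k(x)$ be the unit vector in the direction of $\Pi_{k+1}M(\Pi_kx-u_0)$. The coefficients of $M$ are deterministic, so $f_k$ depends on the random system only through $u_1,\dots,u_{k+1}$. Let $k(x)$ be the least $k\ge0$ with
\begin{equation}\label{prog}
\sum_{l=k+1}^{T+1}(|x_l|-\eta)_+^2\le\gamma^2 .
\end{equation}
Define
\[
\xi(x)=\begin{cases}
x&\text{if }\|x\|>\varrho,\\
f_{k(x)}(x)&\text{if }\|x\|\le\varrho\text{ and }k(x)<T,\\
M(x-x^*)/(2\Lambda\varrho)&\text{otherwise.}
\end{cases}
\]
Then $\|\xi(x)\|\le1$ on the ball $\|x\|\le\varrho$. Also $k(x^*)=T+1$, so $\xi(x^*)=0$. We bound $\Delta(x)=\langle\xi(x),M(x-x^*)\rangle$ in the three cases.
\begin{itemize}
\item In the first case, $\Delta\ge\delta\|x\|^2-\Lambda\|x\|\ge\delta\|x\|^2/2$, and $\|x-x^*\|\le2\|x\|$.
\item In the second case, put $k=k(x)$. By \eqref{prog}, $(x_{k+1},\dots,x_{T+1})$ has norm at most $\gamma+\eta\sqrt{T+1}=2\gamma$. The part of $x$ orthogonal to all the $u_l$ does not contribute to $\Delta$. So (M1) and (M3) give $\Delta\ge\delta-2\Lambda\gamma=\delta/2$. Here $\|x-x^*\|\le2\varrho$.
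\item In the third case, $\Delta=\|M(x-x^*)\|^2/(2\Lambda\varrho)\ge\delta\|x-x^*\|^2/\varrho^2$, by (M2).
\end{itemize}
Using $\|P\xi\|\le\Lambda\|\xi\|$, we obtain in all cases
\[
\Delta(x)\ge\mu\|x-x^*\|^2,\qquad \|P\xi(x)\|^2\le\ell\Delta(x),\qquad
\text{with }\ \mu=\frac\delta{8\varrho^2},\quad \ell=4\Lambda^3 .
\]
The oracle returns $\xi(x)+v$ with $v\sim\mathcal N(0,s^2I/d)$, where $s>0$ is chosen below. Assumption~\ref{ass} then holds with $\sigma\le\Lambda s$. Both $\ell/\mu$ and $\|P\|_\op/\mu$ are at most $1024\Lambda^8$, which is at most $\kappa$ if $c$ is large enough.

\paragraph{A delayed oracle.}
Let $n=\lfloor\gamma^2s^2/(8\varrho^2)\rfloor$, and suppose that $n\ge1$. Consider an algorithm that makes exactly $Tn$ queries. Split them into consecutive blocks $j=0,\dots,T-1$ of length $n$.

Define $k_j(x)$ like $k(x)$, but with the sum in \eqref{prog} stopped at $l=j+1$. In block $j$, the \emph{delayed} oracle replaces $\xi(x)$ on the ball by $f_{\min\{j,k_j(x)\}}(x)$. Its answers through block $j$ depend on the system only through $u_1,\dots,u_{j+1}$.

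Call a query $x$ in block $j$ \emph{bad} if it lies in the ball and either $|x_{j+1}|>\gamma$, or $|x_l|>\eta$ for some $l>j+1$. A query in the ball that is not bad has $k(x)=k_j(x)\le j$. So the true and delayed oracles differ only at bad queries.

Fix a query index in block $j$. We bound the probability that this query is bad under the delayed oracle. We use the standard cap bound: if $u$ is uniform on the unit sphere of a subspace of dimension at least $d/2$, and $x$ is fixed with $\|x\|\le\varrho$, then
\[
\Pr(|\langle x,u\rangle|>t)\le2\exp\big(-dt^2/(4\varrho^2)\big).
\]
For $l>j+1$, the query is independent of $u_l$ given $u_1,\dots,u_{j+1}$. Hence $\Pr(\|x\|\le\varrho,\ |x_l|>\eta)\le2d^{-5}$.

For $l=j+1$, compare with a reference experiment that modifies the delayed oracle so that, in block $j$, its answers on the ball have mean zero. There the query is independent of $u_{j+1}$ given $u_1,\dots,u_j$. So the event $\{\|x\|\le\varrho,\ |x_{j+1}|>\gamma\}$ has reference probability at most $2\exp(-d\gamma^2/(4\varrho^2))$. The two experiments differ by at most $n$ Gaussian mean shifts, each of norm at most $1$. The likelihood ratio therefore has second moment at most $\exp(nd/s^2)$ under the reference law. By Cauchy--Schwarz and the choice of $n$, the event has probability at most $\sqrt2\exp(-d\gamma^2/(16\varrho^2))\le d^{-5}$ under the delayed oracle, for large $d$.

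In total, each query is bad with probability at most $(2T+1)d^{-5}\le d^{-4}$.

\paragraph{Conclusion.}
Compare the joint laws of the random system and the transcript under the two oracles. At a bad query the two means differ by at most $2$. The chain rule, with $T\le d$ and $n\le s^2$, gives
\[
\mathrm{KL}(\text{delayed}\,\|\,\text{true})\le Tn\cdot d^{-4}\cdot\frac{4d}{2s^2}\le\frac2{d^2}.
\]
By Pinsker's inequality, the total variation distance is at most $1/d$.

Under the delayed oracle, $\hat x$ is independent of $u_0$ given $u_1,\dots,u_T$, and $u_0$ is conditionally symmetric. One of $\pm u_0$ is at distance at least $1$ from $\hat x$. So $\Pr(\|\hat x-x^*\|\ge1)\ge1/2$ under the delayed oracle, and this probability is at least $1/2-1/d$ under the true one.

An algorithm with $\E N\le Tn/8$ exceeds $Tn$ queries with probability at most $1/8$. Truncating or padding it to $Tn$ queries shows that
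\[
\E\|\hat x-x^*\|^2\ge\frac12-\frac1d-\frac18>\frac14 .
\]

Finally, put $a=2\sqrt\eps\le1$ and replace $\xi_v(x)$ by $a\,\xi_v(x/a)$. This preserves $P$, $\mu$ and $\ell$, and multiplies $x^*$ and $\sigma$ by $a$. For $\nu>0$, choose $s=\nu\mu/(a\Lambda)$, so that the instance belongs to the class. Error at most $\eps$ then requires $\E N>Tn/8$.

The numbers $\Lambda$, $\varrho$, $1/\gamma$ and $1/\mu$ are bounded by fixed powers of $\log d$. If $n\ge1$, it follows that $Tn/8\ge d\nu^2/(\eps(\log d)^c)$ for an absolute $c$. If $n=0$, then $\nu^2/\eps\le(\log d)^c$, and the claim follows from Section~\ref{sec:kd}. \qed

\section{More Related Work}\label{appD}

\paragraph{Secant and regression methods.}
Jumping to the zero of an updated affine model goes back to \citet{broyden}. \citet{bier} fit such models by weighted least squares for noisy equations. \citet{ruppert} studies a Newton-type Robbins--Monro procedure asymptotically. \citet{lai} show that repeatedly sampling at the zero of an \emph{unweighted} regression can be inconsistent, even for a scalar linear model. \citet{fran} obtain preconditioned rates for convex finite sums from sampled Hessians.

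\paragraph{Origins of the upper-bound techniques.}
The potential $\Phi_k$ has the form of the classical Lyapunov function for recursive least squares \citep{goodwin}. Playing a bounded quadratic form against a growing determinant is the idea behind space dilation \citep{shor}, and a related argument analyzes the second-order perceptron \citep{cesa}. Querying a fixed point of a learned map to cancel a cross term is the device of \citet{gordon}. Our contribution is the constant-leverage weighting together with Lemma~\ref{lem:pot}, which turns the one-step inequality for an unknown preconditioned SGDA into a bound for an implementable method.

\paragraph{Structured non-monotone problems and lower bounds.}
\citet{anag} give a polynomial-time cutting-plane method under the Minty condition, with exact evaluations and a known geometry. The difficulty of orthogonal systems for transpose-free iterations is classical \citep{nrt}. Randomly rotated chains are a standard lower-bound tool \citep{wood,carmon}. The conditioning of the matrices in Lemma~\ref{lem:cauchy} was studied by \citet{tyr}; we included a proof for completeness.

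\end{document}
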